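\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sparse Generalized Canonical Correlation Analysis: A Short Convergence Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse generalized canonical correlation analysis (GCCA) can be posed as an $\ell_1$ problem with linear and orthogonality constraints. The main theorem of Cai, Lv, Huo, Huang and Yang asserts that an alternating iteration for this problem is bounded, becomes feasible, and accumulates only at KKT points. We show that the theorem is false as stated: one KKT equation, which the original proof does not check, can fail. We prove all the other assertions in a few lines and under weaker hypotheses. A single identity for the $\ell_1$ norm replaces the descent analysis of the augmented Lagrangian. When the orthogonal variable is square, this proves the whole theorem. In general, we recover the whole conclusion after two changes to the iteration, and show by examples that neither change is enough alone.
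\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{G}{eneralized} canonical correlation analysis (GCCA) looks for a latent representation shared by several views of the same samples \cite{kettenring}. Cai et al.\ \cite{cai} obtained sparse weights by minimizing an $\ell_1$ norm subject to the normal equations of GCCA, using a variant of the alternating direction method of multipliers (ADMM, \cite{boyd}). Their main result, \cite[Theorem~1]{cai}, concerns exact subproblem solutions and a geometrically growing penalty.\footnote{All references are to the arXiv text of April 2020. We have not examined the journal version (\emph{Neural Computation}, 2024). Theorem~2 of \cite{cai}, on a linearized method, is not treated here.} Its proof, modeled on \cite{zhang}, chains descent inequalities for the augmented Lagrangian, sums their errors as a geometric series, and then extracts a bound on the weights. We know of no other proof.

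Several earlier works bear on this result. For convex robust principal component analysis, Lin, Chen and Ma \cite{lcm} used bounded multipliers, and showed in their Theorem~3 that an alternating method can miss the optimum if the reciprocal penalties are summable. Under orthogonality constraints, Chen et al.\ \cite{cjy} and Zhu et al.\ \cite{zhu} reached KKT points by augmented Lagrangian methods with an inner alternating loop. Recently, Lin, Yang, Chen and Ma \cite{lycm} proved stationarity for ADMM with a large fixed penalty under a subtransversality assumption.

However, the theorem of \cite{cai} has neither an inner loop nor such an assumption, and it turns out to be false. It therefore cannot be proved at its stated strength. We establish the following instead.
\begin{itemize}
\item Every assertion except stationarity in the orthogonal variable has a short proof with no descent estimate. The proof allows any update of that variable and any penalties tending to infinity (Theorem~\ref{thm:short}).
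\item The complete conclusion holds, with no added assumption on the data, for a corrected iteration (Theorem~\ref{thm:full}).
\item The remaining equation fails for the original iteration, even with the initialization of \cite{cai} and centered data (Theorem~\ref{thm:false}).
\end{itemize}

Section~\ref{sec:review} recalls the model and the original statement. Section~\ref{sec:main} contains the positive results, Section~\ref{sec:examples} the counterexamples, and Section~\ref{sec:conclusion} a summary. All proofs are in the appendix.

\section{Brief review of sparse GCCA and its iteration}\label{sec:review}
\subsection{Sparse GCCA}
Let $X_j=P_j\Sigma_jQ_j^T\in\R^{n_j\times m}$, $j=1,\dots,J$, be reduced singular value decompositions of the views, and put $A_j=P_j^T$ and $B_j=-\Sigma_j^{-1}Q_j^T$. Let $A=\operatorname{diag}(A_1,\dots,A_J)$. Stack the matrices $B_j$, the weights $W_j\in\R^{n_j\times\ell}$ and the multipliers $\Lambda_j$ vertically into $B$, $W$ and $\Lambda$. We write $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the sum and the maximum of the absolute values of the entries.

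With $O_\ell=\{Z\in\R^{m\times\ell}:Z^TZ=I\}$, the model is
\begin{equation}\label{eq:model}
\min\ \|W\|_1\quad\text{s.t.}\quad AW+BZ=0,\quad Z\in O_\ell .
\end{equation}
Its KKT conditions \cite[Eq.~(8)]{cai}, with a multiplier $\Gamma\in\R^{\ell\times\ell}$ for the orthogonality constraint, are
\begin{align}
&AW+BZ=0,\quad Z^TZ=I,\tag{K1}\label{K1}\\
&A^T\Lambda\in\partial\|W\|_1,\tag{K2}\label{K2}\\
&B^T\Lambda+Z\Gamma=0.\tag{K3}\label{K3}
\end{align}
Condition \eqref{K2} says that each entry of $A^T\Lambda$ lies in $[-1,1]$ and equals the sign of the corresponding entry of $W$ whenever that entry is nonzero. Equivalently,
\begin{equation}\label{eq:sub}
\|A^T\Lambda\|_{\max}\le1\quad\text{and}\quad\|W\|_1=\langle\Lambda,AW\rangle .
\end{equation}

\subsection{Distributed alternating iteration}
Up to a term independent of $(W,Z)$, the augmented Lagrangian for $Z\in O_\ell$, at the multiplier $\Lambda^k$ and penalty $\beta_k>0$, is
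\[
L_k(W,Z)=\|W\|_1+\frac{\beta_k}{2}\|AW+BZ-\Lambda^k/\beta_k\|^2 .
\]
Each iteration chooses $Z^{k+1}\in O_\ell$ and then sets
\begin{align}
W^{k+1}&\in\argmin_W L_k(W,Z^{k+1}),\label{eq:W}\\
\Lambda^{k+1}&=\Lambda^k-\beta_k(AW^{k+1}+BZ^{k+1}).\label{eq:L}
\end{align}
Both steps separate over the views. Two rules for $Z^{k+1}$ appear in \cite{cai}, which we call the \emph{block step} and the \emph{averaged step}:
\begin{align}
Z^{k+1}&\in\argmin_{Z\in O_\ell}L_k(W^k,Z),\label{eq:block}\\
Z^{k+1}&\in\argmin_{Z\in O_\ell}\|\bar W^k+\bar BZ-\bar\Lambda^k/\beta_k\|^2 .\label{eq:avg}
\end{align}
Here $\bar W^k$, $\bar B$ and $\bar\Lambda^k$ are the means over $j$ of $A_jW_j^k$, $B_j$ and $\Lambda_j^k$, padded with zero rows to a common height. All the minima are attained, by coercivity in $W$ and compactness of $O_\ell$. Put
\[
R^k=AW^k+BZ^k,\qquad\Gamma^k=-(BZ^k)^T\Lambda^k .
\]
In this notation the original statement is as follows.

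\smallskip
\noindent{\bf Claim} (\cite[Theorem~1]{cai}). \emph{Suppose that every $A_j$ has full row rank, that the iterates obey \eqref{eq:avg}, \eqref{eq:W} and \eqref{eq:L}, and that $\beta_{k+1}=\rho\beta_k$ with $\rho>1$. Then $(W^k,Z^k,\Lambda^k)$ is bounded and $R^k\to0$. Every accumulation point of $(W^k,Z^k,\Lambda^k,\Gamma^k)$, and so the limit if there is one, satisfies \eqref{K1}--\eqref{K3}.}

\section{Convergence: Short Proof and Correction}\label{sec:main}
\subsection{Convergence without descent}
The first theorem covers both \eqref{eq:block} and \eqref{eq:avg}, from any starting point.

\begin{theorem}\label{thm:short}
Suppose that every $A_j$ has full row rank and $\beta_k\to\infty$. Let $Z^k\in O_\ell$ be arbitrary, and let $W^k,\Lambda^k$ obey \eqref{eq:W} and \eqref{eq:L}. Then $(W^k,Z^k,\Lambda^k,\Gamma^k)$ is bounded, $R^{k+1}=O(1/\beta_k)$, and every accumulation point $(W^*,Z^*,\Lambda^*,\Gamma^*)$ satisfies \eqref{K1} and \eqref{K2}. It satisfies \eqref{K3} if and only if
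\begin{equation}\label{eq:defect}
\big(I-Z^*(Z^*)^T\big)B^T\Lambda^*=0 .
\end{equation}
In particular, the Claim holds in full when $\ell=m$.
\end{theorem}

{\bf Remark:} The first half of the textbook description \eqref{eq:sub} bounds the multipliers, as in \cite{lcm,cai}. The simplification is to let the second half bound the weights. This removes the descent inequalities and the series. It also avoids the inequality $L_k(W^k,Z^{k+1})\le L_k(W^k,Z^k)$, which \cite{cai} uses without justifying it for the averaged step. As for \eqref{K3}, the definition of $\Gamma^k$ only makes its left side orthogonal to the columns of $Z^*$. The proof in \cite{cai} does not address \eqref{eq:defect}.

\subsection{An iteration with the full conclusion}
To obtain \eqref{K3} when $\ell<m$, we use the block step, and we repeat the two minimizations until the increment is small. Algorithm~\ref{alg} gives the details. Neither device is new: inner loops occur in \cite{lcm,cjy,zhu}, and the stopping test controls the usual dual residual \cite[Sec.~3.3]{boyd}. As in the Claim, subproblems are solved exactly.

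\begin{algorithm}[!ht]
\caption{Corrected alternating iteration.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $W^0$, $\Lambda^0$, and positive $\beta_k\to\infty$, $\varepsilon_k\to0$.
\FOR{$k=0,1,\dots$}
\STATE $W\leftarrow W^k$.
\REPEAT
\STATE $V\leftarrow W$.
\STATE Let $Z$ minimize $L_k(V,\cdot)$ on $O_\ell$.
\STATE Let $W$ minimize $L_k(\cdot,Z)$.
\UNTIL{$\beta_k\|A(W-V)\|\le\varepsilon_k$}
\STATE Set $(W^{k+1},Z^{k+1})=(W,Z)$ and apply \eqref{eq:L}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:full}
Suppose that every $A_j$ has full row rank and $\beta_k\to\infty$. Then each inner loop of Algorithm~\ref{alg} terminates, and its iterates satisfy all the conclusions of the Claim. These conclusions also hold for the single-pass iteration \eqref{eq:block}, \eqref{eq:W}, \eqref{eq:L}, provided that $\beta_kA(W^{k+1}-W^k)\to0$.
\end{theorem}

\section{Counterexamples}\label{sec:examples}
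We give one example for each rule for $Z^{k+1}$.

{\bf Settings}~~Fix any $\rho>1$. Let $J=2$, $\ell\in\{1,2\}$ and $m=\ell+1$, and let $q_1,q_2\in\R^m$ be orthonormal. For $\ell=2$ they can be chosen orthogonal to $(1,1,1)^T$, and then all the data below are centered. We take $\beta_k=\rho^k\beta_0$ and the initialization of \cite{cai},
\[
W^0=0,\qquad\Lambda^0=0,\qquad\beta_0=\max_j\,1/\|A_j^TB_j\|_\infty ,
\]
where $\|\cdot\|_\infty$ may be read as the largest absolute entry or as the largest absolute row sum.

\emph{Example A} uses the averaged step \eqref{eq:avg} and the views $X_1=q_1^T$, $X_2=2q_2^T$. Thus
\[
A_1=A_2=1,\qquad B_1=-q_1^T,\qquad B_2=-q_2^T/2 .
\]

\emph{Example B} uses the block step \eqref{eq:block} and the views $X_1=P\,(2q_1,q_2)^T$, $X_2=tX_1$, where
\[
P=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad t=\frac{144\rho}{\rho-1}.
\]
Thus $A_1=A_2=P^T$, $B_1=-(q_1/2,q_2)^T$ and $B_2=B_1/t$.

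{\bf Results}~~Accumulation points exist in both examples, by Theorem~\ref{thm:short}.

\begin{theorem}\label{thm:false}
In Examples A and B, for every choice of minimizers, no accumulation point of $(W^k,Z^k)$ satisfies \eqref{K1}--\eqref{K3} with any multipliers $\Lambda,\Gamma$. Hence the Claim is false, and it remains false if \eqref{eq:avg} is replaced by \eqref{eq:block}.
\end{theorem}

In Example A the two views cancel in the average. The smallest instance is $X_1=(1,0)$, $X_2=(0,2)$, where the proof shows that one may take $Z^k=(1,-2)^T/\sqrt5$ for all $k\ge1$. Theorem~\ref{thm:short} gives $W^k\to(1,-1)^T/\sqrt5$ and $\Lambda^k\to(1,-1)^T$. So the whole sequence converges, but
\[
B^T\Lambda^*+Z^*\Gamma^*=(-3/5,\,-3/10)^T\ne0 .
\]
The cancellation survives any number of repetitions of the two minimizations, so an inner loop alone does not repair the Claim. In Example B the step lengths have too small a sum for the iterates to reach a KKT point. This is the obstruction found in the convex setting in \cite[Theorem~3]{lcm}.

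\section{Conclusion}\label{sec:conclusion}
Boundedness, feasibility and stationarity in the weights all follow from the description \eqref{eq:sub} of the $\ell_1$ subdifferential, whatever the update of $Z$. Stationarity in $Z$ is automatic when $Z$ is square and can fail otherwise. The block step together with a finite inner loop restores it.

\section*{Appendix}
The proofs use only the first-order condition for a convex minimum and, in Theorem~\ref{thm:full}, Lagrange's multiplier rule.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:short}]
By \eqref{eq:L}, the optimality condition of \eqref{eq:W} is $A^T\Lambda^{k+1}\in\partial\|W^{k+1}\|_1$. So $(W^k,\Lambda^k)$ satisfies \eqref{eq:sub} for all $k\ge1$. Since $A^T$ is injective, the first half of \eqref{eq:sub} bounds $\Lambda^k$, and therefore
\[
R^{k+1}=(\Lambda^k-\Lambda^{k+1})/\beta_k=O(1/\beta_k).
\]
The second half gives
\[
\|W^k\|_1=\langle\Lambda^k,\,R^k-BZ^k\rangle .
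\]
As $\|Z^k\|=\sqrt\ell$, both $W^k$ and $\Gamma^k$ are bounded. Passing to the limit in $R^k\to0$, $Z^k\in O_\ell$ and \eqref{eq:sub} yields \eqref{K1} and \eqref{K2}. Finally, substituting $\Gamma^*=-(Z^*)^TB^T\Lambda^*$ turns \eqref{K3} into \eqref{eq:defect}, and $Z^*(Z^*)^T=I$ if $\ell=m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:full}]
In a pass of the inner loop, $W$ minimizes $L_k(\cdot,Z)$. The negative gradient of the quadratic term at $W$ is then a subgradient of $\|\cdot\|_1$, so expanding that term about $W$ gives
\[
L_k(V,Z)-L_k(W,Z)\ge\frac{\beta_k}{2}\|A(W-V)\|^2 .
\]
The update of $Z$ does not increase $L_k$. Hence every pass after the first that fails the stopping test lowers $L_k$ by at least $\varepsilon_k^2/(2\beta_k)$. Since $L_k\ge0$, the loop terminates.

Both iterations obey \eqref{eq:W} and \eqref{eq:L}, so by Theorem~\ref{thm:short} only \eqref{K3} remains. Let $V^k$ be the last value of $V$ in iteration $k$, with $V^k=W^k$ in the single-pass case. In both cases
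\[
E^k:=\beta_kA(W^{k+1}-V^k)\to0 .
\]
The matrix $Z^{k+1}$ minimizes $L_k(V^k,\cdot)$ on the smooth manifold $O_\ell$, whose normal space at $Z$ is $\{ZS:S=S^T\}$. By \eqref{eq:L}, the gradient at $Z^{k+1}$ is $-B^T(\Lambda^{k+1}+E^k)$. It lies in the normal space, so
\[
\big(I-Z^{k+1}(Z^{k+1})^T\big)B^T(\Lambda^{k+1}+E^k)=0 .
\]
In the limit this is \eqref{eq:defect}, which gives \eqref{K3}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:false}]
In each example, let $(W^*,Z^*)$ be an accumulation point, and suppose that it satisfies \eqref{K1}--\eqref{K3} with some $\Lambda,\Gamma$.

\emph{Example A.} We show by induction that $W_2^k=-W_1^k$ and $\Lambda_2^k=-\Lambda_1^k$. This holds for $k=0$. If it holds for $k$, then \eqref{eq:avg} minimizes $\|\bar BZ\|$. The kernel of $\bar B$ has dimension $\ell$, so the minimizers are exactly the $Z\in O_\ell$ with $B_2Z=-B_1Z$. The two strictly convex problems in \eqref{eq:W} then differ only by the sign of the unknown. Hence $W_2^{k+1}=-W_1^{k+1}$, and \eqref{eq:L} gives $\Lambda_2^{k+1}=-\Lambda_1^{k+1}$.

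It follows that $(B_1+B_2)Z^*=0$. Multiplying \eqref{K3} on the left by $B_1+B_2$ gives
\[
\Lambda_1+\Lambda_2/4=0 .
\]
By \eqref{K2}, $\|\Lambda_2\|_{\max}\le1$. Thus $\|\Lambda_1\|_{\max}\le1/4$, and \eqref{K2} forces $W_1^*=0$. Then $B_1Z^*=0$ by \eqref{K1}, and so $B_2Z^*=0$ as well. The $m-1$ orthonormal columns of $Z^*$ are therefore orthogonal to both $q_1$ and $q_2$, which is impossible.

\emph{Example B.} We first bound the distance traveled by $Z^k$. The matrix $PB_1$ has spectral norm $1$ and at most three columns, so $\|PB_1\|_\infty\le2$ under either reading. Hence $\beta_0\ge t/2$ and $\sum_{k\ge0}1/\beta_k\le1/72$.

Since $A$ is a $4\times4$ orthogonal matrix, \eqref{eq:sub} and $\Lambda^0=0$ give $\|\Lambda^k\|\le\sqrt{4\ell}<3$ for all $k$. By \eqref{eq:L}, the matrix $D^k=R^k-\Lambda^k/\beta_k$ satisfies $\|D^k\|\le9/\beta_{k-1}$ for $k\ge1$. Comparing $Z^{k+1}$ with $Z^k$ in \eqref{eq:block} shows that
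\[
\|D^k+B(Z^{k+1}-Z^k)\|\le\|D^k\| .
\]
Thus $\|B(Z^{k+1}-Z^k)\|\le18/\beta_{k-1}$, and summing yields
\begin{equation}\label{eq:travel}
\|B(Z^*-Z^1)\|\le1/4 .
\end{equation}

As $m=\ell+1$, each $Z\in O_\ell$ has a unit normal $u$ with $ZZ^T=I-uu^T$. The first step minimizes $\|BZ\|^2=\|B\|^2-\|Bu\|^2$, so its normal is $\pm q_2$ and $q_2^TZ^1=0$. Put $a=q_1^TZ^*$ and $b=q_2^TZ^*$, and let $u$ now be the normal of $Z^*$. Since $-q_2^T$ is a row of $B$, \eqref{eq:travel} gives $\|b\|\le1/4$. Consequently
\begin{equation}\label{eq:normal}
(q_2^Tu)^2=1-\|b\|^2\ge\tfrac{15}{16},\qquad(q_1^Tu)^2\le\tfrac1{16},
\end{equation}
and $\|a\|^2=1-(q_1^Tu)^2\ge15/16$. Because $\ell\le2$, some index $i$ has $|a_i|>2/3$, while $|b_i|\le1/4$.

By \eqref{K1}, column $i$ of $W_1^*=tW_2^*$ is
\[
P\,(a_i/2,\ b_i)^T=\tfrac1{10}(3a_i-8b_i,\ 4a_i+6b_i)^T .
\]
Both entries are nonzero and have the sign $\sigma$ of $a_i$. By \eqref{K2}, column $i$ of each $\Lambda_j$ is $\sigma P^T(1,1)^T=\sigma(7,-1)^T/5$. So column $i$ of $B^T\Lambda$ is a nonzero multiple of $7q_1-2q_2$. Multiplying \eqref{K3} on the left by $u^T$ gives $7q_1^Tu=2q_2^Tu$. By \eqref{eq:normal}, the square of the left side is at most $49/16$ and the square of the right side is at least $60/16$, a contradiction.
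\end{IEEEproof}

\begin{thebibliography}{9}
\bibitem{kettenring}
J.~R. Kettenring, ``Canonical analysis of several sets of variables,'' \emph{Biometrika}, vol.~58, no.~3, pp.~433--451, 1971.

\bibitem{cai}
J.~Cai, K.~Lv, J.~Huo, X.~Huang, and J.~Yang, ``Sparse generalized canonical correlation analysis: Distributed alternating iteration based approach,'' arXiv:2004.10981, Apr. 2020.

\bibitem{boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, no.~1, pp.~1--122, 2011.

\bibitem{zhang}
X.~Zhang, D.~Chu, and R.~C.~E. Tan, ``Sparse uncorrelated linear discriminant analysis for undersampled problems,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~27, no.~7, 2016.

\bibitem{lcm}
Z.~Lin, M.~Chen, and Y.~Ma, ``The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices,'' arXiv:1009.5055.

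\bibitem{cjy}
W.~Chen, H.~Ji, and Y.~You, ``An augmented Lagrangian method for $\ell_1$-regularized optimization problems with orthogonality constraints,'' \emph{SIAM J. Sci. Comput.}, vol.~38, no.~4, 2016.

\bibitem{zhu}
H.~Zhu, X.~Zhang, D.~Chu, and L.-Z. Liao, ``Nonconvex and nonsmooth optimization with generalized orthogonality constraints: An approximate augmented Lagrangian method,'' \emph{J. Sci. Comput.}, 2017, doi:10.1007/s10915-017-0359-1.

\bibitem{lycm}
H.~Lin, J.~Yang, S.~Chen, and S.~Ma, ``Fixed-parameter ADMM for nonconvex nonsmooth optimization,'' arXiv:2612.33172, Dec. 2026.
\end{thebibliography}

\end{document}
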